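\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Y}{\mathcal{Y}_2}
\newcommand{\uQ}{\underline{Q}}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sing}{sing}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}
\title{The codimension of the singular set of multiple-valued Dirichlet minimizing maps into spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $Q$-valued Dirichlet minimizing map into a sphere is known to be H\"older continuous off a set of codimension three. We show that whether this can be improved depends on $Q$. For two-valued maps into any sphere of dimension at least three, the singular set has codimension at least four and obeys a Minkowski bound independent of the map. This is optimal for $\Sp^3$. For every $Q\ge 52$, on the other hand, codimension three is attained in every sphere of dimension at least two. The examples are cones over the Clifford torus, and their minimality is proved by a calibration.
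\end{abstract}
\tableofcontents

\section{Introduction}
Schoen and Uhlenbeck \cite{su1} showed that an energy minimizing map from an $m$-dimensional domain into a compact manifold is smooth off a closed set of dimension at most $m-3$. For the target $\Sp^2$ the map $x/|x|$ attains this bound \cite{bcl,lin}. For higher dimensional spheres they obtained a better one \cite{su2}. It was refined by Lin and Wang \cite{lw}, and recently put in its final form by Li.

\begin{theorem}[\cite{li}, Theorem 1.1]
For $k\ge3$, the singular set of a stable stationary harmonic map from an $m$-manifold into $\Sp^k$ has dimension at most $m-\min\{k+1,7\}$.
\end{theorem}

The same problem can be posed for the $Q$-valued maps of Almgren \cite{af}. Here $\sing u$ will denote the set of points near which $u$ is not H\"older continuous, so a branch point need not be singular. Continuing work of C.-C.~Lin, Zhu proved the following.

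\begin{theorem}[\cite{zhu}, Theorem 1.3]\label{zhu}
If $u\in\Y(\B^m_1(0),\uQ(\Sp^{n-1}))$ is Dirichlet minimizing, then $\dim(\sing u)\le m-3$.
\end{theorem}

Hirsch \cite{hi} extended this to all compact targets. Hirsch, Stuvard and Valtorta \cite{hsv} then proved that $\sing u$ is $(m-3)$-rectifiable, and that locally its $r$-neighborhood has volume at most $Cr^3$, with $C$ depending on the energy. To our knowledge the number $m-3$ has not been lowered for any $Q\ge2$ and $n\geq4$. Zhu asked whether it is optimal, or whether the results of \cite{su2,lw} have multiple-valued analogues. We prove that both alternatives occur.

\begin{theorem}\label{main}
Let $Q=2$, $n\ge4$, $m\ge3$, and let $u\in\Y(\B^m_1(0),\uQ(\Sp^{n-1}))$ be Dirichlet minimizing. If $m=3$, then $\sing u$ is empty. If $m\ge4$, then
$$\dim(\sing u)\le m-4.$$
Moreover $\sing u$ is countably $(m-4)$-rectifiable, and
$$\mathcal{L}^m\{x:\dist(x,\sing u\cap\B^m_{1/2}(0))<r\}\le C(m,n)\,r^4\qquad(0<r<1).$$
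\end{theorem}

The dimension $m-4$ is attained when $n=4$, and the statement is false when $n=3$; see Remark \ref{radial}. When the number of values is large, no such improvement holds, whatever the dimension of the sphere.

\begin{theorem}\label{sharp}
Let $Q\ge52$, $n\ge3$ and $m\ge3$. There is a Dirichlet minimizing map $u:\R^m\to\uQ(\Sp^{n-1})$ with $\sing u=\{0\}\times\R^{m-3}$.
\end{theorem}

The construction also shows that the bounds of \cite{hi,hsv} are optimal for many other targets.

\begin{theorem}\label{general}
Let $N$ be a closed Riemannian manifold containing a closed, oriented, embedded minimal surface. There is $Q_0(N)$ such that for all $Q\ge Q_0(N)$ and $m\ge3$ some Dirichlet minimizing map $u:\R^m\to\uQ(N)$ has $\sing u=\{0\}\times\R^{m-3}$.
\end{theorem}

To prove Theorem \ref{main} we have to exclude tangent maps that depend on three variables. As in \cite{su2}, stability bounds their energy on $\Sp^2$ from above. The known lower bounds come from the Bochner formula or from the spectrum of the round sphere, and branching obstructs both. We instead view the ordered pair of values as a generalized minimal surface in $\Sp^{n-1}\times\Sp^{n-1}$. We apply the monotonicity identity that Simon \cite{si} used for the Li--Yau inequality \cite{ly}, and average it over all centers. The resulting bound weakens when one sheet rests near a fixed point while the other carries the energy. A variation that couples the two sheets strengthens the stability bound in just that case. No information about the branch set is needed.

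For Theorem \ref{sharp} we take a holomorphic map $g$ from the Clifford torus onto $\Sp^2$ and let $u(x)$ be the fiber of $g$ over $x/|x|$. The topology of branched covers was already used in \cite{hsv} to force a singularity in a flat torus. In $\Sp^{n-1}$, $n\ge4$, there is no such obstruction, and we prove minimality with a null Lagrangian, as Lin \cite{lin} did for $x/|x|$. If $g$ oscillates quickly, then $g$ times the area form has a small primitive. This primitive can be cut off away from the torus, in the manner of Lawlor's vanishing calibrations \cite{la}.

Two questions are left open. For $n\ge4$ we do not decide the cases $3\le Q\le51$, and we do not claim that $52$ is the true threshold. We also do not know whether $m-4$ is optimal for $Q=2$ and $n\ge5$.

\section{Preliminaries}
We follow the notation of \cite{zhu} and refer to \cite{af,ds1} for the basic theory. For a closed submanifold $N\subset\R^n$, $\uQ(N)$ is the space of sums $\sum_{\ell=1}^Q[[p_\ell]]$ with $p_\ell\in N$, and $\mathcal{G}$ is its metric. The Sobolev class $W^{1,2}$ is written $\Y$. A map is \emph{Dirichlet minimizing} if it is locally in $\Y$ and no change on a compact subset of a ball, with values in $\uQ(N)$, lowers its energy in that ball. We always use the representative that is continuous off the singular set.

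By Lipschitz approximation \cite{ds1} and decomposition \cite[Lemma 1.1]{ds2}, almost all of the domain of $u\in\Y$ splits into countably many measurable sets, on each of which $u=\sum[[u_\ell]]$ with Lipschitz $u_\ell$. We always use such a selection. Its \emph{sheets} $u_\ell$ are approximately differentiable almost everywhere and obey the chain rule, and $|Du|^2=\sum|Du_\ell|^2$.

\begin{theorem}[\cite{hi}, (2.2), Lemmas 4.1 and 5.2]\label{hirsch}
Dirichlet minimizing maps into $\uQ(N)$ have the following properties.

(1) For every compactly supported smooth vector field $X$ on the domain,
$$\int\sum_{i,j}\Big(|Du|^2\delta_{ij}-2\sum_\ell\langle D_iu_\ell,D_ju_\ell\rangle\Big)D_iX^j=0.$$

(2) A sequence of minimizers with locally bounded energy has a subsequence converging in $L^2_{loc}$ to a minimizer, with convergence of the energy on relatively compact balls.

(3) There is $\epsilon_0(m,Q,N)>0$ such that $r^{2-m}\int_{\B^m_r(x)}|Du|^2\le\epsilon_0$ implies $x\notin\sing u$.
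\end{theorem}

A map on $\R^m$ is \emph{$j$-symmetric} if it is homogeneous of degree zero and invariant under translations along a $j$-dimensional subspace. The next result is the stratification theorem of \cite{hsv}, which builds on \cite{nv}. We state it with the $L^2$ notion of almost symmetry; see \cite[Proposition 3.10]{hsv}.

\begin{theorem}[\cite{hsv}]\label{strata}
Let $u:\B^m_{10}(0)\to\uQ(N)$ be Dirichlet minimizing, with energy at most $\Lambda$. For $\epsilon>0$, let $S^j_\epsilon$ be the set of $x\in\B^m_{1/2}(0)$ such that
$$\int_{\B_1^m(0)}\mathcal{G}(u(x+ry),h(y))^2\,dy>\epsilon$$
for all $0<r<1$ and all $(j+1)$-symmetric $h$. Then $S^j_\epsilon$ is countably $j$-rectifiable, and for $0<r<1/2$ its $r$-neighborhood has measure at most $C(m,Q,N,\Lambda,\epsilon)\,r^{m-j}$.
\end{theorem}

\section{Stability Inequality}
In this section and the next, $Q=2$ and $n\ge4$. Given a two-valued map $u$ and a smooth function $\phi(x,p_1,p_2)$, scalar or vector valued, we write
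$$\phi_1=\phi(x,u_1,u_2),\qquad\phi_2=\phi(x,u_2,u_1).$$
The following lemma is the computation of \cite{su2}, with the motion of each sheet allowed to depend on the other.

\begin{lemma}\label{variations}
Let $u:\Omega\to\uQ(\Sp^{n-1})$ be Dirichlet minimizing. Let $W$ and $\phi$ be smooth and compactly supported on $\Omega\times\Sp^{n-1}\times\Sp^{n-1}$, with values in $\R^n$ and $\R$ respectively. Then
\begin{align}
\int\sum_\ell\langle Du_\ell,DW_\ell\rangle&=\int\sum_\ell|Du_\ell|^2\langle W_\ell,u_\ell\rangle,\label{first}\\
\frac13\int\sum_\ell|Du_\ell|^2\phi_\ell^2&\le\int\sum_\ell|D\phi_\ell|^2.\label{second}
\end{align}
In particular, for $\zeta\in C_c^\infty(\Omega)$,
\begin{equation}\label{universal}
\int\zeta^2|Du|^2\le6\int|D\zeta|^2.
\end{equation}
\end{lemma}

\begin{proof}
Put $w=W-\langle W,p_1\rangle p_1$, and let $u^t$ have the sheets $(u_\ell+tw_\ell)/|u_\ell+tw_\ell|$. Then $u^t(x)$ is a Lipschitz function of $(x,u(x))$ that does not depend on the labeling of the sheets, so $u^t$ is a competitor. Since $w_\ell\perp u_\ell$,
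$$|Du^t|^2=|Du|^2+2t\sum_\ell\langle Du_\ell,Dw_\ell\rangle+t^2\sum_\ell\big(|Dw_\ell|^2-|w_\ell|^2|Du_\ell|^2\big),$$
up to an error of at most $C|t|^3(1+|Du|^2)$. The integral of the linear term vanishes, which is \eqref{first}. The integral of the quadratic term is nonnegative.

Now take $W=\phi e$ and sum over an orthonormal basis $\{e\}$ of $\R^n$. We have
$$\sum_e|w_\ell|^2=(n-1)\phi_\ell^2,\qquad\sum_e|Dw_\ell|^2=(n-1)|D\phi_\ell|^2+2\phi_\ell^2|Du_\ell|^2.$$
This gives \eqref{second}, because $(n-3)/(n-1)\ge1/3$. The choice $\phi=\zeta(x)$ gives \eqref{universal}.
\end{proof}

\section{Two-Valued Tangent Maps}
\begin{theorem}\label{liouville}
If $Q=2$, $n\ge4$ and $m\ge3$, then every $(m-3)$-symmetric Dirichlet minimizing map $u:\R^m\to\uQ(\Sp^{n-1})$ is constant.
\end{theorem}

Write $x=(x',x'')\in\R^3\times\R^{m-3}$ and $u(x)=v(x'/|x'|)$, where $v\in\Y(\Sp^2,\uQ(\Sp^{n-1}))$. Set
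$$\rho=|\nabla v_1|^2+|\nabla v_2|^2,\qquad E=\int_{\Sp^2}\rho.$$
We assume $E>0$ and derive two incompatible bounds on $E$.

\subsection{The Surface of Ordered Pairs}
Let $M$ be the disjoint union of two copies of $\Sp^2$. Define $V=(V_1,V_2):M\to\R^{2n}$ to be $(v_1,v_2)$ on one copy and $(v_2,v_1)$ on the other. Give $M$ the probability measure
$$d\mu=\frac{\rho}{2E}\,d\mathcal{H}^2,$$
and put $\tau_\ell=|\nabla V_\ell|^2/\rho$, so that $\tau_1+\tau_2=1$. Exchanging the copies preserves $\mu$ and exchanges the indices $1$ and $2$. Hence $\int\tau_\ell\,d\mu=1/2$, and we may define
\begin{equation}\label{q}
q=\int\tau_1V_2\,d\mu=\int\tau_2V_1\,d\mu,\qquad|q|\le\frac12.
\end{equation}

\begin{lemma}\label{surface}
At $\mu$-almost every point, $\nabla V$ is $\sqrt{\rho/2}$ times a linear isometry onto a plane $T$ tangent to $\Sp^{n-1}\times\Sp^{n-1}$. For every smooth $F:\R^{2n}\to\R$,
\begin{equation}\label{stationary}
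\int\tr_TD^2F(V)\,d\mu=2\int\sum_\ell\tau_\ell\langle D_{p_\ell}F(V),V_\ell\rangle\,d\mu.
\end{equation}
In particular,
\begin{equation}\label{balance}
\int\tau_1V_1\,d\mu=\int\tau_2V_2\,d\mu=0.
\end{equation}
\end{lemma}

\begin{proof}
Fix a nonzero cutoff $\zeta=\zeta(|x'|,x'')\ge0$ with compact support in $\{x'\ne0\}$. The derivative of $u$ along $D\zeta$ vanishes. For a tangent vector field $Y$ on $\Sp^2$, use $X=\zeta|x'|Y(x'/|x'|)$ in Theorem \ref{hirsch}(1). This shows that the trace-free part of the integrable tensor $\sum_\ell\langle dv_\ell,dv_\ell\rangle$ is weakly divergence free on $\Sp^2$. By Weyl's lemma it is the real part of a holomorphic quadratic differential, and on $\Sp^2$ such a differential is zero. This proves the first assertion.

Next apply \eqref{first} to $\zeta W(p_1,p_2)$. Integration in $|x'|$ and $x''$ gives
$$\int_M\langle\nabla V_\ell,\nabla(W\circ V)\rangle\,d\mathcal{H}^2=\int_M|\nabla V_\ell|^2\langle W\circ V,V_\ell\rangle\,d\mathcal{H}^2$$
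for $\ell=1$ and all $W$, and hence by symmetry for $\ell=2$. Take $W=D_{p_\ell}F$ and add the two identities to get \eqref{stationary}. Linear functions $F$ give \eqref{balance}.
\end{proof}

\subsection{Upper Bound for the Energy}
\begin{proposition}\label{upper}
$\displaystyle\frac{2\pi}{E}\ge\frac13+\frac29|q|^2$.
\end{proposition}

\begin{proof}
In \eqref{second} take $\phi=\zeta(|x'|)\eta(x''/R)\psi(p_1,p_2)$, where $\zeta$ and $\eta$ are cutoffs, and let $R\to\infty$. The infimum of $\int r^2\zeta'^2\,dr/\int\zeta^2\,dr$ over $C_c^\infty(0,\infty)$ is $1/4$. Therefore
\begin{equation}\label{link}
\frac13\int_{\Sp^2}\sum_\ell|\nabla v_\ell|^2\psi_\ell^2\le\int_{\Sp^2}\sum_\ell\Big(|\nabla\psi_\ell|^2+\frac14\psi_\ell^2\Big).
\end{equation}
Let $b=\frac23q$, so $|b|\le\frac13$, and choose $\psi=(1+\langle b,p_2-p_1\rangle)^{1/2}$. With $f=\langle b,v_2-v_1\rangle$ we have $\psi_1^2=1+f$ and $\psi_2^2=1-f$. The last term of \eqref{link} thus contributes $2\pi$. By \eqref{q} and \eqref{balance}, the left side equals
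$$\frac E3\int\big(1+(\tau_1-\tau_2)\langle b,V_2-V_1\rangle\big)\,d\mu=\frac E3\big(1+2\langle b,q\rangle\big).$$
The component of $(-b,b)$ tangent to $\Sp^{n-1}\times\Sp^{n-1}$ at $(v_1,v_2)$ has squared length
$$2|b|^2-\langle b,v_1\rangle^2-\langle b,v_2\rangle^2\le2|b|^2-\tfrac12f^2\le2|b|^2(1-f^2).$$
By Lemma \ref{surface}, $|\nabla f|^2\le\rho|b|^2(1-f^2)$, and so
$$\sum_\ell|\nabla\psi_\ell|^2=\frac{|\nabla f|^2}{2(1-f^2)}\le\frac12|b|^2\rho.$$
Hence \eqref{link} gives $2\pi/E\ge\frac13+\frac23\langle b,q\rangle-\frac12|b|^2=\frac13+\frac29|q|^2$.
\end{proof}

\subsection{Lower Bound for the Energy}
\begin{lemma}\label{elementary}
If $d_1,d_2\in[0,4]$ and $d=d_1+d_2>0$, then
$$\Big(\frac{d_2}{d}\Big)^2\ge\frac{9d_2-d_1}{128}.$$
\end{lemma}

\begin{proof}
With $\sigma=d_2/d$, the claim reads $128\sigma^2\ge(10\sigma-1)d$. This is clear if $\sigma\le1/10$. If $1/10\le\sigma\le1/2$, use $d\le4/(1-\sigma)$ and
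$$32\sigma^2(1-\sigma)-(10\sigma-1)=(1-2\sigma)(4\sigma-1)^2\ge0.$$
If $\sigma\ge1/2$, use $d\le8$ and $16\sigma^2-(10\sigma-1)=(2\sigma-1)(8\sigma-1)\ge0$.
\end{proof}

\begin{proposition}\label{lower}
$\displaystyle\frac{2\pi}{E}\le\frac5{16}+\frac9{32}|q|^2$.
\end{proposition}

\begin{proof}
For $z,z'\in M$, let a prime denote evaluation at $z'$, and set
$$d_\ell=|V_\ell-V_\ell'|^2,\qquad d=d_1+d_2,\qquad\sigma_\ell=d_\ell/d.$$
Fix $z'$ such that $\rho$ is positive and approximately continuous at $z'$, and $V$ is approximately differentiable there with differential as in Lemma \ref{surface}. This holds for $\mu$-almost every $z'$. For any $\kappa<1$, the set $\{z:d<t\}$ fills a fraction $1-o(1)$ of the disc of radius $\kappa\sqrt{2t/\rho'}$ about $z'$ as $t\downarrow0$. Consequently
\begin{equation}\label{density}
\liminf_{t\downarrow0}\ t^{-1}\mu\{z:d<t\}\ge\pi/E.
\end{equation}

Apply \eqref{stationary} to $F(p)=\frac12\log(|p-V'|^2+\epsilon)$. The vectors $(V_1,0)$ and $(0,V_2)$ are orthonormal and normal to $T$, and $\langle V_\ell-V_\ell',V_\ell\rangle=d_\ell/2$. Writing $\perp$ for the component normal to $T$, we get
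$$\tr_TD^2F(V)=\frac{2\epsilon+2|(V-V')^\perp|^2}{(d+\epsilon)^2}\ge\frac{2\epsilon+\frac12(d_1^2+d_2^2)}{(d+\epsilon)^2}.$$
Thus
$$\int\frac{2\epsilon}{(d+\epsilon)^2}\,d\mu(z)\le\int\Big(\frac{\tau_1d_1+\tau_2d_2}{d+\epsilon}-\frac{d_1^2+d_2^2}{2(d+\epsilon)^2}\Big)\,d\mu(z).$$
The right side is at most $1$ for every $\epsilon$, so $\mu\{d=0\}=0$. The left side equals $\int_0^\infty4\epsilon(t+\epsilon)^{-3}\mu\{d<t\}\,dt$. By \eqref{density}, its lower limit as $\epsilon\downarrow0$ is at least $2\pi/E$. Dominated convergence gives
$$\frac{2\pi}E\le\int\Big(\tau_1\sigma_1+\tau_2\sigma_2-\frac12(\sigma_1^2+\sigma_2^2)\Big)\,d\mu(z).$$

Now integrate in $z'$; all double integrals are with respect to $\mu\times\mu$. Since $\sigma_\ell$ is symmetric in $(z,z')$, we may replace $\tau_\ell$ by $(\tau_\ell+\tau_\ell')/2$. Using $\tau_1+\tau_2=1$, we obtain
$$\frac{2\pi}E\le\sum_{i,j=1}^2\iint\tau_i\tau_j'\,k_{ij},\qquad k_{ij}=\frac12\big(\sigma_i+\sigma_j-\sigma_1^2-\sigma_2^2\big).$$
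Because $\sigma_1+\sigma_2=1$,
$$k_{12}=k_{21}\le\frac14,\qquad k_{11}=\frac12-\sigma_2^2,\qquad k_{22}=\frac12-\sigma_1^2.$$
Each weight $\tau_i\tau_j'$ has integral $1/4$, and the two diagonal terms have equal integrals by symmetry. Therefore
\begin{equation}\label{threeeighths}
\frac{2\pi}E\le\frac38-2\iint\tau_1\tau_1'\,\sigma_2^2.
\end{equation}
Finally $d_\ell=2-2\langle V_\ell,V_\ell'\rangle$, so \eqref{balance} and \eqref{q} give
$$\iint\tau_1\tau_1'\,d_1=\frac12,\qquad\iint\tau_1\tau_1'\,d_2=\frac12-2|q|^2.$$
By Lemma \ref{elementary}, the integral in \eqref{threeeighths} is at least $(4-18|q|^2)/128$. The proposition follows.
\end{proof}

\subsection{Proof of Theorem \ref{liouville}}
If $E>0$, then Propositions \ref{upper} and \ref{lower}, together with $|q|\le1/2$, give
$$\frac1{48}=\frac13-\frac5{16}\le\Big(\frac9{32}-\frac29\Big)|q|^2=\frac{17}{288}|q|^2\le\frac{17}{1152}.$$
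This is false, since $1/48=24/1152$. Hence $E=0$ and $u$ is constant.\qed

\section{Dimension Reduction}
\begin{lemma}\label{almost}
Let $Q=2$, $n\ge4$ and $m\ge3$. There is $\epsilon=\epsilon(m,n)>0$ with the following property. If $u:\B^m_2(0)\to\uQ(\Sp^{n-1})$ is Dirichlet minimizing, and $\int_{\B^m_1(0)}\mathcal{G}(u,h)^2\le\epsilon$ for some $(m-3)$-symmetric $h$, then $0\notin\sing u$.
\end{lemma}

\begin{proof}
Otherwise there are minimizers $u^i$, singular at $0$, and $(m-3)$-symmetric maps $h^i$ with $\int_{\B_1^m(0)}\mathcal{G}(u^i,h^i)^2\to0$. After rotations, all $h^i$ are invariant along the same subspace. By \eqref{universal} and Theorem \ref{hirsch}(2), a subsequence of the $u^i$ converges to a minimizer. On $\B_1^m(0)$ the limit agrees with an $(m-3)$-symmetric map $h$. By scaling, $h$ is minimizing on $\R^m$, so it is constant by Theorem \ref{liouville}. Then $\int_{\B_1^m(0)}|Du^i|^2\to0$, which contradicts Theorem \ref{hirsch}(3).
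\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $m=3$. At any point, suitable rescalings of $u$ converge in $L^2$ to a tangent map, which is $0$-symmetric \cite[\S6]{hi}. Lemma \ref{almost} shows that the point is regular.

Let $m\ge4$. Take any ball $\B_{20s}^m(y)\subset\B^m_1(0)$ and put $\tilde u(x)=u(y+sx)$. By \eqref{universal}, the energy of $\tilde u$ on $\B^m_{10}(0)$ is at most a constant $\Lambda(m)$. By Lemma \ref{almost},
$$\sing\tilde u\cap\B^m_{1/2}(0)\subset S^{m-4}_\epsilon.$$
Theorem \ref{strata} now gives rectifiability and the volume bound for $\sing u\cap\B^m_{s/2}(y)$. Countably many such balls cover $\B^m_1(0)$, and $C(m)$ of them with $s=1/40$ cover $\B^m_{1/2}(0)$. For $r\geq1/80$ the volume bound is trivial.
\end{proof}

\section{Minimizers with Singular Set of Codimension Three}
\subsection{Calibrations}
Let $\beta^i$ be finitely many smooth $1$-forms on $N$, and let $\gamma_i$ be constant $(m-2)$-forms on $\R^m$. For a map $w$ into $N$, define $L(w)$ by
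$$L(w)\,dx_1\wedge\dots\wedge dx_m=\sum_i\gamma_i\wedge w^*d\beta^i.$$
Its value at a point depends only on $w$ and $Dw$ at that point. We call $L$ a \emph{calibration} if $L(w)\le|Dw|^2$ always holds.

\begin{lemma}\label{calibration}
Let $u:\R^m\to\uQ(N)$ be locally in $\Y$. Suppose that for every $\kappa<1$ there is a calibration $L$ with $L(u_\ell)\ge\kappa|Du_\ell|^2$ almost everywhere, for all $\ell$. Then $u$ is Dirichlet minimizing. So is the $(Q+k)$-valued map $u+k[[p]]$, for any $p\in N$ and $k\ge1$.
\end{lemma}

\begin{proof}
Let $\beta$ be a smooth compactly supported $1$-form on $\R^n$. For every $Q$-valued $f\in\Y$ we claim that
\begin{equation}\label{stokes}
d\sum_\ell f_\ell^*\beta=\sum_\ell f_\ell^*d\beta
\end{equation}
in the sense of distributions. If $f$ is Lipschitz, the current carried by its graph has no boundary over the interior of the domain \cite[Theorem 2.1]{ds2}. Testing with $\gamma\wedge\beta$, for compactly supported $(m-2)$-forms $\gamma$ on the domain, gives \eqref{stokes}. In general, on any ball there are $Cj$-Lipschitz maps equal to $f$ off sets of measure $o(j^{-2})$ \cite[Chapter 4]{ds1}. Both sums in \eqref{stokes} then converge in $L^1$ as $j\to\infty$, which proves the claim.

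Now let $\tilde u=u$ off a compact subset of a ball $B$, and extend the $\beta^i$ to $\R^n$. By \eqref{stokes}, $\sum L(\tilde u_\ell)-\sum L(u_\ell)$ is the divergence of a vector field with compact support in $B$. Hence
$$\kappa\int_B|Du|^2\le\int_B\sum_\ell L(u_\ell)=\int_B\sum_\ell L(\tilde u_\ell)\le\int_B|D\tilde u|^2.$$
Let $\kappa\to1$. The last assertion follows because constant sheets satisfy the hypothesis.
\end{proof}

\begin{remark}\label{radial}
Let $m\ge n\ge3$ and $N=\Sp^{n-1}$. The matrix $J=(D_jw^i)_{i,j\le n}$ has at most $n-1$ nonzero eigenvalues, so $(\tr J)^2-\tr(J^2)\le(n-2)|J|^2$. The left side is a sum of $2\times2$ minors. After division by $n-2$ it is Lin's calibration \cite{lin}. Equality holds for $w=y/|y|$, where $y=(x_1,\dots,x_n)$. Thus $Q[[y/|y|]]$ is minimizing for every $Q$, and its singular set has dimension $m-n$. Taking $n=4$ shows that Theorem \ref{main} is optimal for $\Sp^3$. Taking $n=3$ proves Theorem \ref{sharp} for $\Sp^2$, in fact for all $Q$.
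\end{remark}

From now on $x=(x',x'')\in\R^3\times\R^{m-3}$, and $\nabla$ is the gradient in $x'$. To an $\R^3$-valued $1$-form $\beta=(\beta^1,\beta^2,\beta^3)$ on $N$ we associate the expression $L_\beta$ with $\gamma_i=dx_i\wedge dx_4\wedge\dots\wedge dx_m$. A term $b\,df_1\wedge df_2$ of $d\beta$, with $b\in\R^3$, contributes $\langle b,\nabla(f_1\circ w)\times\nabla(f_2\circ w)\rangle$ to $L_\beta(w)$.

Let $\Sigma\subset N$ be a closed connected oriented surface with area form $\omega$. Orient $\Sp^2$ by its outer normal, and let $g:\Sigma\to\Sp^2\subset\R^3$ be holomorphic of degree $Q\geq1$. Define
$$u_g(x)=\sum_{g(p)=x'/|x'|}[[p]],$$
where preimages are counted with multiplicity. This map is $(m-3)$-symmetric, nonconstant, and locally H\"older continuous on $\{x'\ne0\}$. Its restriction to $\Sp^2$ has smooth conformal sheets off a finite set, with total energy $2\mathcal{H}^2(\Sigma)$. So $u_g$ is locally in $\Y$, and
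\begin{equation}\label{singset}
\sing(u_g+k[[p]])=\{0\}\times\R^{m-3}\qquad(k\ge0).
\end{equation}
Each sheet $w$ of $u_g$ is conformal and orientation preserving on $\Sp^2$, and $g(w)=x'/|x'|$. It follows that, for a constant $\kappa$,
\begin{equation}\label{equality}
d\beta|_\Sigma=2\kappa\,g\,\omega\quad\Longrightarrow\quad L_\beta(w)=\kappa|Dw|^2.
\end{equation}

\subsection{An Elliptic Function with a Small Primitive}
\begin{lemma}\label{elliptic}
On the torus $\R^2/2\pi\mathbb{Z}^2$, with complex coordinate $\theta_1+i\theta_2$, there are a holomorphic map $g$ of degree $52$ onto $\Sp^2$ and smooth $\R^3$-valued functions $b_1,b_2$ such that
$$g=\frac{\partial b_1}{\partial\theta_1}+\frac{\partial b_2}{\partial\theta_2},\qquad|b_1|^2\le\frac1{32},\qquad|b_2|^2\le\frac1{32}.$$
\end{lemma}

\begin{proof}
Let $\sn,\cn,\dn$ be the Jacobi functions of modulus $1/\sqrt2$, with quarter period $K=1.85407\ldots$. They satisfy
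$$\sn'=\cn\dn,\qquad\cn'=-\sn\dn,\qquad\dn'=-\tfrac12\sn\cn,$$
$$\sn^2+\cn^2=1,\qquad\dn^2=\tfrac12(1+\cn^2).$$
The mean value of $\dn$ is $a=\pi/(2K)$, and $0.847<a<0.848$. On $\R^2/4K\mathbb{Z}^2$ consider the classical sphero-conal parametrization
\begin{equation}\label{P}
P(s,t)=(\sn s\,\dn t,\ \dn s\,\sn t,\ \cn s\,\cn t).
\end{equation}
The identities above give
$$|P|=1,\qquad\langle P_s,P_t\rangle=0,\qquad|P_s|^2=|P_t|^2=\tfrac12(\cn^2s+\cn^2t).$$
The last expression has finitely many zeros, and $P_s\times P_t=P$ at the origin. Hence $P$ is holomorphic. The point $(0,0,1)$ has exactly the two regular preimages $(0,0)$ and $(2K,2K)$, so $P$ has degree two.

Define the $4K$-periodic functions
$$A(s)=\int_s^K\sn=\sqrt2\arsinh(\cn s),\qquad B(s)=\int_0^s(\dn-a),$$
$$\Gamma(s)=\frac12\int_0^s\cn=\frac1{\sqrt2}\arcsin\frac{\sn s}{\sqrt2},$$
and put
\begin{align*}
Z_1&=\big(-aA(s),\ B(s)\sn t,\ \Gamma(s)\cn t\big),\\
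Z_2&=\big(B(t)\sn s,\ -aA(t),\ \Gamma(t)\cn s\big).
\end{align*}
Then $\partial_sZ_1+\partial_tZ_2=P$. Let $c=aA(0)=\sqrt2\,a\log(1+\sqrt2)<1.06$. We claim that
\begin{equation}\label{gram}
\begin{gathered}
|Z_1|^2\le c^2-0.4\sn^2s,\qquad|Z_2|^2\le c^2-0.4\sn^2t,\\
|\langle Z_1,Z_2\rangle|\le0.4\,|\sn s\,\sn t|.
\end{gathered}
\end{equation}
Both sides of each inequality are unchanged by $s\mapsto-s$ and $s\mapsto2K-s$, and likewise in $t$. So we may assume $s,t\in[0,K]$. On this interval we have three estimates.

(i) $A^2\le A(0)^2-\sn^2$. Indeed $A(s)\ge\int_s^K\sn\dn=\cn s$, and therefore $(A^2+\sn^2)'=2\sn(\cn\dn-A)\le0$.

(ii) $0\le B\le(1-a)\sn$. The lower bound holds because $B$ is concave and vanishes at both ends. For the upper bound, $a\ge3/4$ and $\cn\le\dn$ give
$$\dn\le\tfrac12(1+\dn^2)=\tfrac34+\tfrac14\cn^2\le a+(1-a)\cn^2\le a+(1-a)\sn'.$$

(iii) $0\le\Gamma\le\frac{\pi}{4\sqrt2}\sn$, by the convexity of $\arcsin$ on $[0,1]$.

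Since $a^2>0.71$ and $(1-a)^2<\pi^2/32<0.31$, the first two inequalities of \eqref{gram} follow. For the third, write
$$\langle Z_1,Z_2\rangle=\Gamma(s)\Gamma(t)\cn s\,\cn t-a\big(A(s)B(t)\sn s+A(t)B(s)\sn t\big).$$
This is a difference of two nonnegative terms. The first is at most $0.31\sn s\,\sn t$, and the second is at most $2c(1-a)\sn s\,\sn t\le0.33\sn s\,\sn t$. This proves \eqref{gram}. Expanding the square, we conclude that
$$|\alpha_1Z_1+\alpha_2Z_2|^2\le c^2(\alpha_1^2+\alpha_2^2)\qquad(\alpha_1,\alpha_2\in\R).$$

Now substitute $s+it=a^{-1}(5+i)(\theta_1+i\theta_2)$. Since $2\pi/a=4K$, this is a holomorphic covering $\R^2/2\pi\mathbb{Z}^2\to\R^2/4K\mathbb{Z}^2$ of degree $26$. Set
$$g=P(s,t),\qquad b_1=\frac a{26}(5Z_1+Z_2),\qquad b_2=\frac a{26}(5Z_2-Z_1).$$
Then $g$ has degree $52$. From $a\partial_{\theta_1}=5\partial_s+\partial_t$ and $a\partial_{\theta_2}=5\partial_t-\partial_s$ we get $\partial_{\theta_1}b_1+\partial_{\theta_2}b_2=g$. Finally $ac<0.9$, so $|b_j|^2\le0.81/26<1/32$.
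\end{proof}

\subsection{Proof of Theorem \ref{sharp}}
By Remark \ref{radial} we may assume $n\ge4$. Write the points of $\Sp^{n-1}\subset\mathbb{C}^2\times\R^{n-4}$ as $(r_1e^{i\theta_1},r_2e^{i\theta_2},y)$, and let
$$\lambda=2r_1r_2\in[0,1].$$
The Clifford torus $\Sigma=\{\lambda=1\}$ has conformal coordinates $\theta_1,\theta_2$ and area form $\omega=\frac12d\theta_1\wedge d\theta_2$. Take $g,b_1,b_2$ from Lemma \ref{elliptic}.

Given $0<\kappa<1$, choose a smooth function $\chi$ on $[0,1]$ that vanishes near $0$ and satisfies $0\le\chi'(\lambda)\le2\lambda$ and $\chi(1)=\kappa$. Then $0\le\chi(\lambda)\le\lambda^2$. The form
$$\beta=\chi(\lambda)\,(b_1\,d\theta_2-b_2\,d\theta_1)$$
is smooth on the whole sphere, and
$$d\beta=\chi\,g\,d\theta_1\wedge d\theta_2+\chi'\,d\lambda\wedge(b_1\,d\theta_2-b_2\,d\theta_1).$$
In particular $d\beta|_\Sigma=2\kappa\,g\,\omega$.

We check that $L_\beta$ is a calibration. Let $w$ be a map into the sphere, and regard $r_j,\theta_j,y,\lambda$ as functions of $x$ through $w$. Where $\lambda=0$ we have $L_\beta(w)=0$. Elsewhere $|\nabla w|^2=\xi^2+\eta^2$, with
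$$\xi=|\nabla(r_1,r_2,y)|,\qquad\eta=\big(r_1^2|\nabla\theta_1|^2+r_2^2|\nabla\theta_2|^2\big)^{1/2}.$$
Since $r_1^2+r_2^2\le1$,
$$|\nabla\theta_1||\nabla\theta_2|\le\frac{\eta^2}\lambda,\qquad|\nabla\theta_1|+|\nabla\theta_2|\le\eta\sqrt{r_1^{-2}+r_2^{-2}}\le\frac{2\eta}\lambda.$$
The point $(r_1,r_2,y)$ lies on a unit sphere. There the Euclidean gradient of $2r_1r_2$ has length at most $2$ and radial component $2\lambda$. Thus $|\nabla\lambda|\le2\sqrt{1-\lambda^2}\,\xi$. Combining these bounds,
\begin{align*}
L_\beta(w)&\le\lambda^2|\nabla\theta_1||\nabla\theta_2|+\frac{2\lambda}{\sqrt{32}}\,|\nabla\lambda|\,\big(|\nabla\theta_1|+|\nabla\theta_2|\big)\\
&\le\lambda\eta^2+\sqrt{2(1-\lambda^2)}\,\xi\eta\\
&\le\lambda\eta^2+2\sqrt{1-\lambda}\,\xi\eta\\
&\le\xi^2+\eta^2\le|Dw|^2.
\end{align*}
By \eqref{equality} and Lemma \ref{calibration}, the map $u_g+(Q-52)[[p]]$ is Dirichlet minimizing for any $p\in\Sp^{n-1}$. Its singular set is given by \eqref{singset}.\qed

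\subsection{Other Targets}
\begin{lemma}\label{small}
Let $\Sigma$ be a closed connected oriented Riemannian surface and let $\delta>0$. There are a nonconstant holomorphic map $g:\Sigma\to\Sp^2$ and a smooth $\R^3$-valued $1$-form $\alpha$ with $d\alpha=g\,\omega$ and $|\alpha|\le\delta$.
\end{lemma}

\begin{proof}
The map $P$ of \eqref{P} is the quotient by the involution $(s,t)\mapsto(2K-s,2K-t)$. Multiplication by an odd integer $j$ commutes with this involution. So there is a rational map $R_j$, a Latt\`es map, with $R_j(P(s,t))=P(js,jt)$. Let $\nu$ be the image under $P$ of normalized Lebesgue measure; it has no atoms.

Fix a nonconstant holomorphic map $f:\Sigma\to\Sp^2$. For continuous $\phi$ on $\Sp^2$, the functions $\phi(P(js,jt))$ tend weakly$^*$ in $L^\infty$ to the constant $\int\phi\,d\nu$. Since $P$ and $f$ are local diffeomorphisms off finite sets, the same is true of $\phi\circ R_j\circ f$ on $\Sigma$.

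By Hersch's lemma \cite{he}, a probability measure without atoms on $\Sp^2$ can be moved by a M\"obius transformation so that its barycenter is zero. Hence there are M\"obius transformations $\Phi_j$ such that $g_j=\Phi_j\circ R_j\circ f$ has mean zero on $\Sigma$. The $\Phi_j$ stay in a compact set. Otherwise a subsequence would converge to a constant, locally uniformly off one point. The distributions of $R_j\circ f$ tend to $\nu$, so the means of $g_j$ would then tend to a unit vector.

Along a subsequence, therefore, $\Phi_j$ converges uniformly and $g_j$ tends weakly$^*$ to a constant, which must be zero. Solve $\Delta\psi_j=g_j$ with $\int\psi_j=0$. The $\psi_j$ are bounded in $W^{2,4}$ and tend weakly to zero, hence they tend to zero in $C^1$. For large $j$, take $g=g_j$ and $\alpha=*d\psi_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Let $\Sigma$ be a component of the minimal surface and let $h$ be the distance to $\Sigma$ in $N$. Let $\Pi$ be the nearest point projection onto $\Sigma$, defined on a small tube $\{h\le h_0\}$ with $h_0<1$. The form $\Pi^*\omega$ is decomposable. Its norm is a smooth function equal to $1$ on $\Sigma$, whose normal derivatives there are the components of the mean curvature. By minimality, $|\Pi^*\omega|\le1+\Lambda h^2$ for some $\Lambda\geq0$.

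Fix a smooth $\chi$ with compact support in $[0,h_0^2)$ such that $\chi(0)=1$ and $0\le\chi(t)\le(1-t)/(1+\Lambda t)$ on that interval. With $g$ and $\alpha$ from Lemma \ref{small}, put $\beta=2\chi(h^2)\Pi^*\alpha$, extended by zero. Then
$$d\beta=2\chi(h^2)\,(g\circ\Pi)\,\Pi^*\omega+4h\chi'(h^2)\,dh\wedge\Pi^*\alpha,$$
and $d\beta|_\Sigma=2g\,\omega$.

For a map $w$ into the tube, let $\xi$ be the norm of the component of $\nabla w$ along the gradient of $h$, with $\xi=0$ where $h=0$. Write $|\nabla w|^2=\xi^2+\eta^2$ with $\eta\ge0$. Since $d\Pi$ annihilates the gradient of $h$,
$$L_\beta(w)\le(1-h^2)\eta^2+C\delta\,h\,\xi\eta,$$
where $C$ does not depend on $\delta$. If $C\delta\le2$, the right side is at most $\xi^2+\eta^2$, so $L_\beta$ is a calibration. The theorem follows from \eqref{equality}, Lemma \ref{calibration} and \eqref{singset}, with $Q_0(N)=\deg g$.
\end{proof}

\end{document}
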